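# Variable Projection Algorithms: A Sharp Convergence Criterion and Guarantees at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the undamped Golub–Pereyra and Kaufman forms of the variable projection (VP) algorithm. Chen et al. bounded the error of Kaufman's form under the assumption that the two Gauss–Newton matrices are close. We remove this assumption. We first give a necessary and sufficient condition for Kaufman's iteration to be a local contraction, with optimal two-sided bounds relating the two convergence factors.

Our main result shows that this condition holds with high probability for well-conditioned, correctly specified models with white sub-Gaussian noise as soon as $n+s\gtrsim k$. Here $n$ and $k$ count the linear and nonlinear parameters, and $s$ is the signal energy divided by the noise variance. Thus, when $n\gtrsim k$, the noise level and the residual may be arbitrarily large. The threshold is optimal up to a constant factor. For $s\gtrsim k+\sqrt{nk}$ we also determine the convergence factors, prove a dimension-free radius of convergence, and show that reversing one sign in the Golub–Pereyra matrix removes the slowdown caused by noise.

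## 1 Introduction

Many models in spectroscopy, array processing and system identification are linear in some parameters and nonlinear in the others [3]. Fitting such a model to data $y\in\mathbb R^m$ leads to the separable nonlinear least squares problem
$$\min_{a\in\Omega,\;c\in\mathbb R^n}\ \tfrac12\|y-\Phi(a)c\|^2, \tag{1}$$
where $\Omega\subset\mathbb R^k$ is open and $\Phi(a)\in\mathbb R^{m\times n}$ has full column rank. The VP algorithm of Golub and Pereyra [2] substitutes $c=\Phi^\dagger y$. With $P=\Phi\Phi^\dagger$ and $Q=I-P$, it remains to minimize
$$R(a)=\tfrac12\|Q(a)y\|^2 .$$

Let $\Phi'_u$ be the derivative of $\Phi$ in the direction $u$, and put $X_u=Q\Phi'_u\Phi^\dagger$. The exact Jacobian of the residual and Kaufman's simplification [4] are
$$J_{\rm GP}u=-X_uy-X_u^\top y,\qquad J_{\rm Kau}u=-X_uy .$$
Both give the exact gradient of $R$. The two algorithms therefore have the form
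$$a_{i+1}=a_i-H(a_i)^{-1}\nabla R(a_i), \tag{2}$$
with $H=H_{\rm GP}=J_{\rm GP}^\top J_{\rm GP}$ or $H=H_{\rm Kau}=J_{\rm Kau}^\top J_{\rm Kau}$.

Put $\Delta=H_{\rm GP}-H_{\rm Kau}$. Chen et al. [1, Theorem 2], who use the opposite sign for $\Delta$, consider a nondegenerate minimizer $a^*$ near which
$$\|\Delta(a)\|\le\tfrac14\|H_{\rm GP}(a^*)^{-1}\|^{-1}. \tag{3}$$
They show that the errors $e_i=a_i-a^*$ of Kaufman's algorithm satisfy
$$\|e_{i+1}\|\le K\big(\|e_i\|^2+\tau_1\|e_i\|+\tau_2\|\Delta(a_i)\|\,\|e_i\|\big). \tag{4}$$
This gives convergence when the linear coefficient is below one, as it is for small residuals. It leaves open what happens when (3) fails, and which algorithm is faster.

The closest earlier work is that of Ruhe and Wedin [5], who derived the iteration matrices of these algorithms and compared their asymptotic rates, and that of Osborne [6]. Osborne showed that both forms converge rapidly as the sample size grows, with the number of parameters and the noise variance fixed. Español and Jeronimo [7] and Comerso Salzer et al. [8] obtained local error bounds for regularized and inexact variants. Michelena et al. [9] bounded the region of strong convexity of $R$, and Dus [10] studied its landscape through the Grassmannian. To our knowledge, none of these works establishes convergence of (2) when the noise absorbed by the linear parameters is as strong as the signal, or stronger. This happens routinely when there are many linear parameters.

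Our contributions are as follows.

- **A sharp criterion.** Theorem 1 replaces (3) by a necessary and sufficient condition, and (4) by an estimate with the least possible linear coefficient. It also relates the two convergence factors by optimal bounds.
- **Convergence at every noise level.** Theorem 2, the main result, verifies the criterion for well-conditioned models whenever $n+s\gtrsim k$, whatever the size of the residual. Theorem 4 shows that both algorithms can fail below this threshold.
- **Rates for large residuals.** Theorem 3 shows that the factors of Kaufman and of Golub–Pereyra are close to $\nu/(1+\nu)$ and $2\nu/(1+2\nu)$, for an explicit $\nu$ of order $n/s$. It needs $s\gtrsim k+\sqrt{nk}$, whereas (3) forces $s\gtrsim n$. In the same range, a sign-corrected iteration has a factor close to zero.

Section 2 contains the deterministic analysis, and Section 3 treats large residuals. Section 4 gives two examples, one of which proves optimality of the threshold. Section 5 concludes.

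## 2 Convergence Analysis of the Variable Projection Algorithms

Norms are Euclidean or spectral unless marked otherwise. For a symmetric matrix $M$ we write $M[u]=u^\top Mu$. First and second derivatives in the direction $u$ are written $P'_u$ and $P''_u$, and likewise for $\Phi$. We put
$$W=\nabla^2R,\qquad S=H_{\rm Kau}-\Delta-W .$$
The assumptions of this section are those of [1], without (3).

**(A)** The point $a^*$ is critical, $W(a^*)\succ0$, and $J_{\rm GP}(a^*)$ has full column rank. The matrices $W$, $J_{\rm GP}$ and $J_{\rm Kau}$ are Lipschitz near $a^*$.

### 2.1 The Golub–Pereyra and Kaufman forms

We start with two lemmas. Both are classical in substance [2, 5, 13], and we prove them in the form needed here.

**Lemma 1.** *We have $H_{\rm Kau}[u]=\|X_uy\|^2$, $\Delta[u]=\|X_u^\top y\|^2$ and*
$$2H_{\rm Kau}=H_{\rm GP}+W+S,\qquad 2\Delta=H_{\rm GP}-W-S. \tag{5}$$
*If $\Phi$ is $C^2$, then, with $c=\Phi^\dagger y$,*
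$$S[u]=y^\top QP''_uPy=(Qy)^\top(\Phi''_u-2\Phi'_u\Phi^\dagger\Phi'_u)c. \tag{6}$$

*Proof.* Differentiating $P\Phi=\Phi$ gives $P'_uP=X_u$. Differentiating $P^2=P$ then gives $P'_u=X_u+X_u^\top$. Since $X_u=QX_uP$, the vectors $X_uy$ and $X_u^\top y$ are orthogonal. This proves the formulas for $H_{\rm Kau}$ and $\Delta$, and (5) follows from the definitions.

A second differentiation gives
$$P''_u=P''_uP+PP''_u+2(P'_u)^2. \tag{7}$$
Hence $PP''_uP=-2X_u^\top X_u$ and $QP''_uQ=2X_uX_u^\top$. Inserting these in $W[u]=-\frac12y^\top P''_uy$ proves the first equality in (6). The second follows from $P''_u\Phi+2P'_u\Phi'_u=Q\Phi''_u$ and $QP'_u=X_u$. ∎

**Lemma 2.** *Assume (A). Let $H$ be symmetric and Lipschitz near $a^*$, with $H(a^*)\succ0$. Put $\|u\|_W=W(a^*)[u]^{1/2}$ and*
$$\rho(H)=\max_{u\ne0}\left|1-\frac{W(a^*)[u]}{H(a^*)[u]}\right| .$$
*There is a constant $K$ such that, near $a^*$, the iteration (2) satisfies*
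$$\|e_{i+1}\|_W\le\rho(H)\|e_i\|_W+K\|e_i\|_W^2. \tag{8}$$
*No estimate of this form holds, in any norm, with a linear coefficient below $\rho(H)$.*

*Proof.* Taylor's formula gives $e_{i+1}=Te_i+O(\|e_i\|^2)$, where $T=I-H(a^*)^{-1}W(a^*)$. The matrix $T$ is self-adjoint for the inner product defined by $W(a^*)$, and its spectral radius is $\rho(H)$. This proves (8). Any admissible linear coefficient bounds an induced norm of $T$, and therefore bounds its spectral radius. ∎

Write $\rho_{\rm GP}=\rho(H_{\rm GP})$ and $\rho_{\rm Kau}=\rho(H_{\rm Kau})$. By (5), Kaufman's matrix is the average of the Golub–Pereyra matrix and the exact Hessian, up to the term $S/2$. This suggests measuring $S$ instead of $\Delta$. Define
$$\kappa=\max_{u\neq0}\frac{|S(a^*)[u]|}{H_{\rm GP}(a^*)[u]} .$$

**Theorem 1.** *Assume (A).*

*(a) We have $\kappa<1$ if and only if $H_{\rm Kau}(a^*)$ is nonsingular and $\rho_{\rm Kau}<1$.*

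*(b) If $\kappa<1$, then also $\rho_{\rm GP}<1$. Both algorithms converge locally according to (8), and*
$$\frac{|\rho_{\rm GP}-\kappa|}{2-\rho_{\rm GP}-\kappa}\ \le\ \rho_{\rm Kau}\ \le\ \frac{\rho_{\rm GP}+\kappa}{2-|\rho_{\rm GP}-\kappa|}. \tag{9}$$

*(c) For every prescribed pair $(\rho_{\rm GP},\kappa)\in[0,1)^2$, each bound in (9) is attained by some problem (1).*

*Proof.* All matrices are evaluated at $a^*$. For $u$ with $H_{\rm GP}[u]=1$, put $x=1-W[u]$ and $z=S[u]$. By (5) and $\Delta\succeq0$,
$$z\le x<1,\qquad 2H_{\rm Kau}[u]=2-x+z .$$

(a) Since $z<1$ for all such $u$, we have $\kappa<1$ exactly when $z>-1$ for all such $u$. By (5), this means $2H_{\rm Kau}\succ W$. As $W\succ0$, that is equivalent to $H_{\rm Kau}\succ0$ together with $\rho_{\rm Kau}<1$.

(b) Write $\rho=\rho_{\rm GP}=\max_u|x|$. From $-\kappa\le x<1$ we get $\rho<1$. Moreover,
$$\rho_{\rm Kau}=\max_u|f(x,z)|,\qquad f(x,z)=\frac{x+z}{2-x+z}.$$
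On $(-1,1)^2$ the function $f$ increases in each variable. Put $\zeta=\min(\rho,\kappa)$. The constraint $z\le x$ gives $z\le\zeta$ and $x\ge-\zeta$, so
$$f(-\zeta,-\kappa)\le f(x,z)\le f(\rho,\zeta).$$
One endpoint has modulus equal to the right side of (9). The other has modulus $\zeta$, which is no larger. This proves the upper bound.

If $\rho>\kappa$, some $u$ has $x=\rho$, and there $f(x,z)\ge f(\rho,-\kappa)>0$. If $\kappa>\rho$, some $u$ has $z=-\kappa$, and there $f(x,z)\le f(\rho,-\kappa)<0$. The number $|f(\rho,-\kappa)|$ is the left side of (9), and it vanishes when $\rho=\kappa$.

(c) Take $k=1$ and
$$\Phi(a)=\begin{pmatrix}1&0\\0&1\\a&0\\ \beta a^2/2&\alpha a\end{pmatrix},\qquad y=(1,0,0,1)^\top. \tag{10}$$
The point $a^*=0$ is critical, and Lemma 1 gives $H_{\rm Kau}=1$, $\Delta=\alpha^2$ and $S=\beta$. Thus $z=\beta/(1+\alpha^2)$ and $x-z=2\alpha^2/(1+\alpha^2)$. Every pair with $x<1$ and $0\le x-z<2$ therefore occurs, and satisfies (A).

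The pair $(x,z)=(\rho,-\kappa)$ attains the lower bound. The upper bound is attained by $(\rho,\kappa)$ if $\kappa\le\rho$, and by $(-\rho,-\kappa)$ otherwise. ∎

**Remark 1.** By Lemma 2, Theorem 1 covers every case in which (4) gives a contraction. Condition (3) is not sufficient for Kaufman's algorithm to be a contraction, even when the Golub–Pereyra algorithm is one: take $(x,z)=(-0.8,-1.1)$ in (10). Nor is it necessary, since it implies $x-z\le\frac12$ and hence
$$\rho_{\rm GP}\le\tfrac12+\kappa. \tag{11}$$
So (3) excludes all problems with small $\kappa$ and $\rho_{\rm GP}$ near one. Whenever $\kappa\le\rho_{\rm GP}<1$, inequality (9) reads
$$\frac{2}{2-\rho_{\rm GP}+\kappa}\le\frac{1-\rho_{\rm Kau}}{1-\rho_{\rm GP}}\le\frac{2}{2-\rho_{\rm GP}-\kappa}.$$
On the excluded problems, Kaufman's algorithm thus needs about half as many iterations per digit.

### 2.2 Comparison with the joint algorithm

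Let $\rho_{\rm J}$ be the factor defined as in Lemma 2 for the Gauss–Newton method applied to (1) in $(a,c)$.

**Proposition 1.** *If (A) holds, $\Phi$ is $C^2$ and $\kappa<1/3$, then*
$$1-\rho_{\rm Kau}\ge\frac{1-3\kappa}{1-\kappa}\,(1-\rho_{\rm J}^2).$$

*Proof.* By Theorem 1 we may assume $\rho_{\rm J}<1$. Put $\kappa'=2\kappa/(1-\kappa)$. By (5), $H_{\rm Kau}\succeq\frac{1-\kappa}2H_{\rm GP}$, so $|S[u]|\le\kappa'H_{\rm Kau}[u]$.

For an increment $(u,w)$ of $(a,c)$, let $v=\Phi w+P\Phi'_uc$. As $w$ varies, $v$ runs over the range of $P$. The joint Gauss–Newton form is $\|v\|^2+H_{\rm Kau}[u]$. By (6), it exceeds the joint Hessian form by
$$(Qy)^\top(2\Phi'_uw+\Phi''_uc)=2y^\top X_uv+S[u].$$
For $\lambda\in(\rho_{\rm J},1)$, this difference is at most $\lambda(\|v\|^2+H_{\rm Kau}[u])$. Choosing $v=X_u^\top y/\lambda$ gives $\Delta\preceq\lambda^2H_{\rm Kau}-\lambda S$. Therefore
$$W\succeq(1-\lambda^2)H_{\rm Kau}-(1-\lambda)S\succeq(1-\kappa')(1-\lambda^2)H_{\rm Kau}.$$
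Also $W\preceq H_{\rm Kau}-S\preceq(1+\kappa')H_{\rm Kau}$. These two inequalities give the claim as $\lambda\downarrow\rho_{\rm J}$. ∎

## 3 Variable Projection for Problems with Large Residual

We now show that $\kappa$ is small for noisy data, even when the residual and $\Delta$ are large. Both $S[u]$ and $\Delta[u]$ are quadratic forms in $y$. The first has trace zero, so white noise does not change its mean. The second has trace
$$G[u]=\|X_u\|_F^2 ,$$
so noise adds a bias to it. This is reminiscent of the incidental parameter effect of Neyman and Scott [12].

We make two assumptions.

**(B1)** The set $\Omega$ is convex, with diameter at most $\ell$, where $\ell\ge1$. The map $\Phi$ is $C^2$, and on $\Omega$
$$\|P'_u\|\le\|u\|,\qquad\|D^2P[u,v]\|\le\|u\|\|v\|,\qquad\|P''_u(a)-P''_u(a')\|\le\|a-a'\|\|u\|^2 .$$

**(B2)** The data are $y=\mu+\sigma\xi$, with $\mu$ deterministic and $\sigma>0$. The entries of $\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\psi$.

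The constants in (B1) are a normalization, since any finite bounds can be reduced to one by rescaling $a$. Fix $\delta\in(0,1)$ and put
$$s=\frac{\|\mu\|^2}{\sigma^2},\qquad E=\|\mu\|^2+n\sigma^2,\qquad b=\inf_{a\in\Omega}\|Q(a)\mu\|,\qquad t=k\log(3\ell)+\log\frac1\delta .$$
For a correctly specified model, $b=0$ and $E$ is the mean of $\|Py\|^2$ at the true parameter. It is the natural scale of $H_{\rm GP}$ and $H_{\rm Kau}$. A bar, as in $\bar R$ or $\bar S$, means that $y$ is replaced by $\mu$.

### 3.1 Convergence at every noise level

**Lemma 3.** *Assume (B1) and (B2). There is $C_0$, depending only on $\psi$, such that with*
$$\eta=C_0\left(\sqrt{\frac t{n+s}}+\frac t{n+s}\right)$$
*the following event has probability at least $1-\delta$. For every $a\in\Omega$, each of*
$$|2R-2\bar R-r_0|,\qquad2\|\nabla R-\nabla\bar R\|,\qquad2\|W-\bar W\|,$$
$$\|H_{\rm Kau}-\bar H_{\rm Kau}-\sigma^2G\|,\qquad\|\Delta-\bar\Delta-\sigma^2G\|,\qquad\|S-\bar S\|$$
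*is at most $\eta E$. Here $r_0=\|y\|^2-E$ does not depend on $a$.*

*Proof.* For $(a,u)\in T:=\Omega\times\{\|u\|\le1\}$, consider the following six matrices.

| $M(a,u)$ | $y^\top My$ | $\operatorname{tr}M$ |
|---|---|---|
| $P$ | $y^\top y-2R$ | $n$ |
| $P'_u$ | $-2\nabla R^\top u$ | $0$ |
| $P''_u$ | $-2W[u]$ | $0$ |
| $P(P'_u)^2=X_u^\top X_u$ | $H_{\rm Kau}[u]$ | $G[u]$ |
| $Q(P'_u)^2=X_uX_u^\top$ | $\Delta[u]$ | $G[u]$ |
| $QP''_uP$ | $S[u]$ | $0$ |

By (B1), each has norm at most one, is $3$-Lipschitz in $a$, and is $2$-Lipschitz in $u$. Each has rank at most $4n$, because $\operatorname{rank}X_u\le n$ and (7) holds. Define the linear functional
$$Z(M)=y^\top My-\mu^\top M\mu-\sigma^2\operatorname{tr}M=\sigma\xi^\top(M+M^\top)\mu+\sigma^2(\xi^\top M\xi-\operatorname{tr}M).$$
It suffices to show that $|Z(M(a,u))|\le\eta E$ on $T$ for all six families.

We use the sub-Gaussian Hoeffding inequality [15, Theorem 2.6.3] and the Hanson–Wright inequality [14, Theorem 1.1]. They state that, for fixed $v$, $M$ and $x>0$, each of
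$$|v^\top\xi|\le C\psi\|v\|\sqrt x,\qquad|\xi^\top M\xi-\operatorname{tr}M|\le C\psi^2(\|M\|_F\sqrt x+\|M\|x)$$
fails with probability at most $2e^{-x}$. So if $\operatorname{rank}M\le8n$, then with probability at least $1-4e^{-x}$,
$$|Z(M)|\le C_\psi\|M\|\,(\sigma\sqrt{Ex}+\sigma^2x). \tag{12}$$

The rest is a standard chaining argument. Give $T$ the metric $\max(\|a-a'\|,\|u-u'\|)$. For $j\ge0$, choose a $2^{-j}$-net $T_j\subset T$ with
$$|T_j|\le(3\ell\,2^j)^{2k}\le e^{2(j+1)t}.$$
For $j\ge1$, assign to each point of $T_j$ a parent in $T_{j-1}$ within distance $2^{1-j}$. The difference of the matrices at a point and at its parent has rank at most $8n$ and norm at most $10\cdot2^{-j}$.

Apply (12) with $x=x_j:=(3j+7)t$ to these differences, and with $x=x_0$ to the matrices at $T_0$. Since $t\ge\max(1,\log(1/\delta))$, the total failure probability is at most
$$24\sum_{j\ge0}e^{-(j+5)t}\le24\,\delta\sum_{j\ge0}e^{-(j+4)}<\delta .$$
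Summing along chains of parents gives, on $\bigcup_jT_j$,
$$|Z(M(a,u))|\le10\,C_\psi\sum_{j\ge0}2^{-j}\big(\sigma\sqrt{Ex_j}+\sigma^2x_j\big)\le C_0(\sigma\sqrt{Et}+\sigma^2t)=\eta E .$$
This set is dense in $T$, so the bound holds on $T$ by continuity. ∎

For $h\ge0$ define
$$\mathcal L_h=\{a\in\Omega:R(a)\le\inf R+hE\},\qquad \chi_h=\eta+\min\left\{\frac s{n+s},\ \sqrt{2\eta+2h}+\frac{b\|\mu\|}E\right\}.$$
In the main theorem, the number $\gamma$ quantifies the full-rank hypothesis in (A).

**Theorem 2.** *Assume (B1) and (B2), and let $\gamma\in(0,1]$ and $h\ge0$. On the event of Lemma 3, and hence with probability at least $1-\delta$, the following statements hold.*

*(a) Let $a^*\in\mathcal L_h$ be any critical point with $W(a^*)\succ0$ and $H_{\rm GP}(a^*)\succeq\gamma EI$. Then $\kappa\le\chi_h/\gamma$.*

*(b) There is $C_1$, depending only on $\psi$, with the following property. Suppose that $b=0$ and*
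$$n+s>(C_1/\gamma)^4\,t. \tag{13}$$
*Then every global minimizer with $W(a^*)\succ0$ and $H_{\rm GP}(a^*)\succeq\gamma EI$ satisfies*
$$\kappa\le\frac{C_1}\gamma\left(\frac t{n+s}\right)^{1/4}<1 .$$
*Both undamped VP algorithms converge locally to it, and (8) and (9) hold.*

*(c) Let $\mathcal L$ be a compact connected component of $\mathcal L_h$ on which $H_{\rm Kau}\succeq\gamma EI$, and suppose that $\chi_h\le\gamma^2/5$. From every starting point in $\mathcal L$, both undamped iterations stay in $\mathcal L$ and satisfy*
$$R(a_{i+1})\le R(a_i)-\tfrac14H(a_i)[a_{i+1}-a_i],\qquad\nabla R(a_i)\to0 .$$

*Proof.* The first bound of Lemma 3 gives
$$\|Q(a)\mu\|^2=2\bar R(a)\le b^2+2(h+\eta)E\qquad(a\in\mathcal L_h). \tag{14}$$
We have $\bar S[u]=(Q\mu)^\top P''_uP\mu$ and $\nabla\bar R^\top u=-(Q\mu)^\top P'_uP\mu$. By (B1), both $\|\bar S\|$ and $\|\nabla\bar R\|$ are at most $\|\mu\|\|Q\mu\|$. Combining this with (14), with $\|Q\mu\|\le\|\mu\|\le\sqrt E$, and with Lemma 3, we obtain
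$$\|S(a)\|\le\chi_hE,\qquad\|\nabla R(a)\|\le\chi_hE\qquad(a\in\mathcal L_h). \tag{15}$$
This proves (a).

If $b=0$ and $t\le n+s$, then $\chi_0\le\eta+\sqrt{2\eta}\le C_1(t/(n+s))^{1/4}$ for some $C_1\ge1$. Assumption (B1) supplies the Lipschitz conditions in (A). Hence (b) follows from (a), with $h=0$, and Theorem 1.

For (c), let $a\in\mathcal L$, let $H$ be $H_{\rm Kau}(a)$ or $H_{\rm GP}(a)$, and put $d=-H^{-1}\nabla R(a)$. Since $H\succeq H_{\rm Kau}(a)\succeq\gamma EI$, inequality (15) gives $\|d\|\le\chi_h/\gamma$. Because $\Delta\succeq0$, it also gives
$$W(a)\preceq H+\chi_hEI .$$
The matrix $\bar W$ is $\frac12\|\mu\|^2$-Lipschitz. So, whenever $0\le\tau\le1$ and $a+\tau d\in\Omega$,
$$W(a+\tau d)\preceq H+\Big(\chi_h+\eta+\frac{\chi_h}{2\gamma}\Big)EI\preceq H+\frac{5\chi_h}{2\gamma}EI\preceq\tfrac32H .$$
For these $\tau$, Taylor's formula yields
$$R(a+\tau d)\le R(a)-\tau H[d]+\tfrac34\tau^2H[d]\le R(a)-\tfrac\tau4H[d].$$

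The admissible $\tau$ form a relatively open interval of $[0,1]$ containing zero. By the last inequality, the corresponding points lie in $\mathcal L$. Since $\mathcal L$ is compact, the interval is also closed, so it equals $[0,1]$. This proves invariance and descent. Summing the decreases gives $\nabla R(a_i)^\top H(a_i)^{-1}\nabla R(a_i)\to0$. As $H$ is bounded on $\mathcal L$, the gradients tend to zero. ∎

**Remark 2.** Condition (13) does not involve $m$. If $n>(C_1/\gamma)^4t$, it holds for every $\sigma$. Section 4.1 verifies the conditioning hypothesis, with $\gamma$ independent of $\sigma$, for a standard class of models.

Theorem 2 applies well beyond (3). By (B1) and Lemma 3, $\|W\|\le\frac12(\|\mu\|^2+\eta E)$. At the minimizers in (b), therefore,
$$\rho_{\rm GP}\ge1-\frac1{2\gamma}\Big(\frac s{n+s}+\eta\Big).$$
When $s/n$ and $t/n$ are small in terms of $\gamma$ and $\psi$, this contradicts (11). In that range (3) fails at every such minimizer, although both algorithms converge.

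### 3.2 Convergence factors and a sign-corrected algorithm

Lemma 3 shows that noise acts as Levenberg–Marquardt damping. It adds about $\sigma^2G$ to $H_{\rm Kau}$ and $2\sigma^2G$ to $H_{\rm GP}$, but no such term to $W$. Consider the family
$$H_\theta=H_{\rm Kau}+(\theta-1)\Delta,\qquad\theta\in\{0,1,2\}.$$
Here $H_1=H_{\rm Kau}$ and $H_2=H_{\rm GP}$, while the damping cancels in $H_0$. The matrix $H_0$ consists of two terms of the classical Hessian formula, and this truncation is used as a quasi-Newton matrix for weighted low-rank approximation by Terray [11]. Our contribution is the guarantee below.

> **Algorithm 1 (sign-corrected VP).** Given $a_0$, repeat for $i=0,1,\dots$
>
> **Step 1.** At $a_i$, compute $c=\Phi^\dagger y$ and $r=y-\Phi c$.
>
> **Step 2.** Form the matrices $B_1$ and $B_2$ with columns $Q(\partial_j\Phi)c$ and $(\Phi^\dagger)^\top(\partial_j\Phi)^\top r$, for $j=1,\dots,k$.
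>
> **Step 3.** Solve $(B_1^\top B_1-B_2^\top B_2)d=B_1^\top r$ and set $a_{i+1}=a_i+d$.

This is (2) with $H=H_0$. It uses the same derivatives as the Golub–Pereyra algorithm.

**Theorem 3.** *Assume (B1) and (B2), with $\mu=\Phi(a^\circ)c^\circ\ne0$, and suppose that $\Omega$ contains the closed unit ball about $a^\circ$. Put $F=\bar H_{\rm Kau}(a^\circ)$, and suppose that $F\succeq\gamma\|\mu\|^2I$ and $G(a^\circ)\succeq\gamma nI$ for some $\gamma\in(0,1]$. Define*
$$\nu=\sigma^2\lambda_{\max}\big(F^{-1}G(a^\circ)\big),\qquad\varepsilon=C_0\frac{\sqrt{t(n+s)}+t}s,\qquad|u|=\frac{F[u]^{1/2}}{\|\mu\|}.$$
*Then $\gamma n/s\le\nu\le n/(\gamma s)$. There are $r_\gamma,C_\gamma>0$, depending only on $\gamma$, with $4C_\gamma r_\gamma\le1$, such that the following holds on the event of Lemma 3 whenever $\varepsilon\le r_\gamma$.*

*The function $R$ has a nondegenerate local minimizer $a^*$ with $\|a^*-a^\circ\|\le2\varepsilon/\gamma$. For $\theta\in\{0,1,2\}$ and $|e_0|\le r_\gamma$, the iteration (2) with $H=H_\theta$ is well defined, converges to $a^*$, and satisfies*
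$$|e_{i+1}|\le\frac{\theta\nu+C_\gamma\varepsilon}{1+\theta\nu}\,|e_i|+\frac{C_\gamma}{1+\theta\nu}\,|e_i|^2. \tag{16}$$
*Moreover,*
$$\frac{1-C_\gamma\varepsilon}{1+\theta\nu}\le1-\rho(H_\theta)\le\frac{1+C_\gamma\varepsilon}{1+\theta\nu}. \tag{17}$$

*Proof.* Scale the data so that $\|\mu\|=1$. Then $\sigma^2=1/s$ and $\eta E=\varepsilon$. Below, $C$ denotes constants depending only on $\gamma$, and $r_\gamma$ is taken sufficiently small.

By (B1), $F\preceq I$ and $G\preceq nI$. This gives the bounds on $\nu$, and also $\sqrt\gamma\|u\|\le|u|\le\|u\|$. Put $F_\theta=F+\theta\sigma^2G(a^\circ)$ and $\Lambda=1+\theta n/s$. Then
$$F_\theta\succeq\gamma\Lambda I,\qquad1+\theta\nu\le\Lambda/\gamma. \tag{18}$$

Since $Q(a^\circ)\mu=0$, we have $\bar\Delta=\bar S=0$ and $\bar W=F$ at $a^\circ$. By the proof of Lemma 3, $\bar H_{\rm Kau}$ and $\bar\Delta$ are $3$-Lipschitz. The matrix $G$ is $6n$-Lipschitz, because a difference of two matrices $X_u^\top X_u$ has rank at most $2n$. With $d=\|a-a^\circ\|$, Lemma 3 therefore gives
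$$\|W(a)-F\|\le\tfrac12(d+\varepsilon),\qquad\|H_\theta(a)-F_\theta\|\le6(d+\varepsilon)\Lambda. \tag{19}$$

For $d\le\gamma/2$ we have $W(a)\succeq\frac\gamma2I$. Also $\|\nabla R(a^\circ)\|\le\varepsilon/2$. On this ball, therefore,
$$R(a)\ge R(a^\circ)-\tfrac12\varepsilon d+\tfrac14\gamma d^2 .$$
The minimizer $a^*$ over the ball thus has $d\le2\varepsilon/\gamma<\gamma/2$. It is interior and nondegenerate.

Now let $a=a^*+e$ with $|e|\le r_\gamma$, and put $\alpha=\varepsilon+|e|$. We have $\nabla R(a)=\widetilde We$, where $\widetilde W$ is the average of $W$ over the segment from $a^*$ to $a$. On that segment $d+\varepsilon\le C\alpha$. By (18) and (19), $H=H_\theta(a)$ is positive definite, with $\|H^{-1}\|\le2/(\gamma\Lambda)$. The identity
$$H^{-1}\widetilde W-F_\theta^{-1}F=H^{-1}(\widetilde W-F)+H^{-1}(F_\theta-H)F_\theta^{-1}F$$
shows that its left side has norm at most $C\alpha/\Lambda$. By (18), this is at most $C\alpha/(1+\theta\nu)$, and the same holds in the norm induced by $|\cdot|$.

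The matrix $I-F_\theta^{-1}F$ is self-adjoint for the inner product defined by $F$. Its eigenvalues lie in $[0,\theta\nu/(1+\theta\nu)]$. The next error is $(I-H^{-1}\widetilde W)e$, so (16) follows. When $4C_\gamma r_\gamma\le1$, inequality (16) gives
$$|e_{i+1}|\le\Big(1-\frac1{2(1+\theta\nu)}\Big)|e_i|.$$
The iterates therefore stay in the ball $|e|\le r_\gamma$ and converge.

The first inequality in (17) follows from (16) and Lemma 2. For the second, choose $u\ne0$ with $F_\theta[u]=(1+\theta\nu)F[u]$. By (18) and (19),
$$1-\rho(H_\theta)\le\frac{W(a^*)[u]}{H_\theta(a^*)[u]}\le\frac{1+C\varepsilon}{1+\theta\nu}.\qquad∎$$

**Remark 3.** The condition $\varepsilon\le r_\gamma$ holds when $s\ge C(t+\sqrt{nt})$, with $C$ depending on $\gamma$ and $\psi$. In this setting $\kappa=O(\varepsilon)$, since $\|S(a^*)\|\le(\|a^*-a^\circ\|+\varepsilon)\|\mu\|^2$. By (11) and (17), hypothesis (3) would force $\nu\le\frac12+O(\varepsilon)$, and hence $s\gtrsim n$.

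In the range $\sqrt{nt}\ll s\ll n$, Kaufman's algorithm asymptotically needs about $\nu$ iterations to reduce the error by a factor $\mathrm e$. The Golub–Pereyra algorithm needs about $2\nu$. Algorithm 1 at least halves the error at every step.

## 4 Examples

### 4.1 Exponential fitting with several right-hand sides

Suppose that $N$ data vectors share a dictionary $A(a)\in\mathbb R^{p\times q}$. Then $\Phi=I_N\otimes A$ and $n=Nq$. A subscript $A$ refers to the dictionary alone.

**Corollary 1.** *Let $A$ satisfy (B1), with $G_A\succeq gI$ on $\Omega$ for some $g\in(0,1]$. Let (B2) hold with $\mu=\operatorname{vec}U$, where $U=A(a^\circ)C^\circ$. Suppose that the $q$-th singular value of $U$ is at least $\sqrt\beta\,\|U\|_F$, where $0<\beta\le1/q$.*

*There are $C,h>0$, depending only on $g,\beta,\psi$, with the following property. If $Nq\ge Ct$, then for every $\sigma>0$, with probability at least $1-\delta$, both VP algorithms converge locally at every nondegenerate global minimizer. On the same event, the conclusions of Theorem 2(c) hold on every compact component of $\mathcal L_h$.*

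*Proof.* We have $P=I_N\otimes P_A$, so $\Phi$ satisfies (B1) and $G=NG_A$. Let $a\in\mathcal L_h$, and let $\omega$ be the $q$-th singular value of $P_A(a)U$. Then $P_AUU^\top P_A\succeq\omega^2P_A$, and hence $\bar H_{\rm Kau}\succeq\omega^2G_A$.

Weyl's inequality gives $\sqrt\beta\|\mu\|\le\omega+\|Q\mu\|$. By (14),
$$\omega^2\ge\tfrac12\beta\|\mu\|^2-2(h+\eta)E .$$
Since $N\ge\beta n$, Lemma 3 yields
$$H_{\rm Kau}(a)\succeq\big(g(\omega^2+\sigma^2N)-\eta E\big)I\succeq\big(\tfrac12g\beta-2h-3\eta\big)EI .$$
Put $\gamma=g\beta/4$. Choose $h$ small and $C$ large, so that $2h+3\eta\le\gamma$ and $\chi_h\le\gamma^2/5$. Theorems 1 and 2 then give the claims. ∎

For example, take $A(a)_{ij}=e^{-a_jx_i}$ with $p\ge2q$ distinct nodes. Let $\Omega$ be bounded and convex, with closure in $\{a_1<\dots<a_q\}$. The functions $e^{-a_jx}$ and $xe^{-a_jx}$ form a Chebyshev system, so $Q_AA'_u\ne0$ for $u\ne0$. Compactness and a rescaling of $a$ give (B1) and a value of $g$. The number of data vectors needed in Corollary 1 is then independent of the noise level.

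### 4.2 A quadratic model on which the threshold is attained

The next result shows that, for fixed conditioning, diameter and confidence level, (13) has the optimal dependence on $n$, $s$ and $k$.

**Theorem 4.** *There are absolute constants $c_*,\gamma>0$ and $\ell\ge1$, and for all $n,k\ge1$ a model satisfying (B1), with the following property. Let $y=\Phi(a^\circ)c^\circ+\sigma\xi$, with $\xi$ standard Gaussian and $n+s\le c_*k$. Then $R$ attains its infimum in $\Omega$, and with probability at least $1-e^{-c_*k}$ every global minimizer satisfies*
$$W\succ0,\qquad H_{\rm GP}\succeq H_{\rm Kau}\succeq\gamma EI,\qquad\rho_{\rm Kau}\ge\tfrac32,\qquad\rho_{\rm GP}\ge\tfrac32 .$$

*Proof.* We may take $\sigma=1$. Put $N=k+1$. On $\Omega=\{\|a\|<2L\}$ define
$$x(a)=\frac{(2a/L,\ 1-\|a/L\|^2)}{1+\|a/L\|^2}\in\mathbb R^N,\qquad\phi(x)=\frac{(1,\ x\otimes x)}{\sqrt2},\qquad\Phi=I_n\otimes\phi(x(a)).$$
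Both $x$ and $\phi$ are unit vectors, and $P=I_n\otimes\phi\phi^\top$. For $L=1$, the first three derivatives of these maps have multilinear norms bounded independently of $k$ and $n$. Hence (B1) holds for a large absolute constant $L$, with $\ell=4L$.

The stereographic map satisfies $\|Dx[u]\|\ge\frac2{5L}\|u\|$. Its image contains a closed hemisphere and $\phi$ is even. So the infimum of $R$ is attained, and it equals the minimum over the whole sphere.

Write the $j$-th block of $y$ as $(z_j,Y_j)\in\mathbb R\times\mathbb R^{N\times N}$. Put $M_j=(Y_j+Y_j^\top)/2$ and $M(w)=\sum_jw_jM_j$. Let $\lambda_j$ denote the $j$-th smallest eigenvalue.

*Step 1: a random matrix estimate.* We claim that, for small $c_*$, with probability at least $1-e^{-c_*k}$, all unit vectors $w\in\mathbb R^n$ satisfy
$$\|M(w)\|\le3\sqrt N,\qquad\lambda_{n+2}(M(w))\le-1.2\sqrt N,\qquad\|z\|\le0.2\sqrt N. \tag{20}$$

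Consider first the noise alone. For fixed $w$, the matrix $M(w)$ is distributed as $(V+V^\top)/2$, where $V$ has independent standard normal entries. We use three standard facts.

- We have $\mathbb E\|V\|\le2\sqrt N$ [15, Theorem 7.3.1].
- The empirical spectral distribution of $M(w)/\sqrt N$ converges in probability to the semicircle law on $[-\sqrt2,\sqrt2]$ [16, Theorem 2.1.1].
- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $r$ with probability at most $e^{-r^2/2}$ [17].

Since $1.4<\sqrt2$, there is an absolute $\alpha>0$ such that the median of $\lambda_{\lceil\alpha N\rceil}(M(w))$ is at most $-1.4\sqrt N$ for large $N$. For small $c_*$, the number $N\ge1/c_*$ is large enough, and $n+2\le\alpha N$. Thus, with probability at least $1-2e^{-N/200}$,
$$\|M(w)\|\le2.5\sqrt N,\qquad\lambda_{n+2}(M(w))\le-1.3\sqrt N .$$

Take a union bound over a $0.01$-net of the unit sphere with at most $201^n$ points. By linearity, $\sup_w\|M(w)\|\le2.5\sqrt N/0.99\le2.6\sqrt N$. Weyl's inequality then gives $\lambda_{n+2}(M(w))\le-1.27\sqrt N$ for all unit $w$. Also $\|z\|\le\sqrt n+0.1\sqrt N$, except with probability $e^{-N/200}$.

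Adding the signal changes $z$ and $M(w)$ by at most $\sqrt s$ in norm. For small $c_*$, both $\sqrt n$ and $\sqrt s$ are at most $0.05\sqrt N$, and $(2\cdot201^n+1)e^{-N/200}\le e^{-c_*k}$. This proves (20).

*Step 2: conditioning and nondegeneracy.* The fitted coefficients and the objective are
$$c_j(x)=\frac{z_j+x^\top M_jx}{\sqrt2},\qquad R=\tfrac12\|y\|^2-\tfrac12\|c(x)\|^2 .$$
Let $x$ correspond to a global minimizer, and write $c=c(x)$. Comparison with a lowest eigenvector of $M_1$ gives $\sqrt2\|c\|\ge\sqrt N$. With $w=c/\|c\|$, we also have
$$\sqrt2\|c\|=w^\top z+x^\top M(w)x\le3.2\sqrt N. \tag{21}$$

At a critical point, $W$, $H_{\rm Kau}$ and $\Delta$ can be computed along great circles. For a unit tangent vector $v\perp x$, we have $\|\phi'\|=1$ and $\phi'\perp\phi$. Therefore
$$H_{\rm Kau}[v]=\|c\|^2,\qquad\Delta[v]=\|c'\|^2,\qquad W[v]=-\|c'\|^2-c^\top c'',$$
where
$$c'_j=\sqrt2\,v^\top M_jx,\qquad c''_j=\sqrt2\,(v^\top M_jv-x^\top M_jx).$$
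Since $\|c\|^2\ge N/2\ge n+s=E$, in the coordinates $a$ we get $H_{\rm Kau}\succeq\gamma EI$ with $\gamma=4/(25L^2)$.

The set $\{c\otimes\phi(x):c\ne0,\ \|x\|=1\}$ is a smoothly embedded copy of $(\mathbb R^n\setminus\{0\})\times\mathbb{RP}^k$. For almost every $y$, the squared distance from $y$ has no degenerate critical point on a given smooth submanifold [18, Theorem 6.6]. So the joint Hessian at the minimizer is almost surely positive definite, and the same holds for its Schur complement $W$.

*Step 3: an expanding direction.* By (20), $v^\top M(w)v\le-1.2\sqrt N$ for all unit vectors $v$ in a subspace of dimension $n+2$. This subspace contains a unit vector $v$ orthogonal to $x,M_1x,\dots,M_nx$. For this $v$ we have $c'=0$, so $H_{\rm GP}[v]=H_{\rm Kau}[v]=\|c\|^2$. By (20) and (21),
$$\frac{W[v]}{\|c\|^2}=2+\frac{\sqrt2\,\big(-v^\top M(w)v-w^\top z\big)}{\|c\|}\ge2+\frac2{3.2}>\frac52 .$$
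Both convergence factors therefore exceed $3/2$. ∎

## 5 Conclusions

Kaufman's algorithm is a local contraction exactly when $\kappa<1$, and this does not require its matrix to be close to the Golub–Pereyra matrix. For well-conditioned, correctly specified models with white noise, the criterion holds with high probability once $n+s$ exceeds a constant multiple of $k$, and this threshold has the optimal order. When $\sqrt{nk}\ll s\ll n$, Kaufman's algorithm is about twice as fast as the Golub–Pereyra algorithm, and a change of sign removes the slowdown of both.

The probabilistic results require independent errors of equal variance, and we have not optimized their dependence on $\gamma$. Models with a continuous symmetry, such as matrix factorizations, must first be written in local coordinates that remove the symmetry.
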